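# A randomized algorithm for the multiply constrained continuous quadratic knapsack problem, almost linear in the number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized algorithm that exactly minimizes a separable convex quadratic function of $n$ variables subject to bounds and $m$ linear equations. For each fixed $\varepsilon>0$, it makes an expected $O(n^{1+\varepsilon}m^{O(1/\varepsilon)})$ real arithmetic operations (square roots included) and calls to a linear programming solver, on programs of size polynomial in $m+\log n$. With a strongly polynomial solver for real data, the same bound holds for the total number of operations. The known linear time methods depend at least exponentially on $m$.

**Keywords** Quadratic programming · Separable programming · Knapsack constraints · Randomized algorithms

**Mathematics Subject Classification** 90C20 · 90C25 · 68W20

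## 1 Introduction

We study the continuous quadratic knapsack problem with $m$ constraints,

$$P:\quad \min\ f(x):=\tfrac12x^{\rm T}Dx-a^{\rm T}x\quad\text{s.t.}\quad Bx=r,\quad l\le x\le u. \tag{1.1}$$

Here $B$ is any real $m\times n$ matrix with columns $b_i$, $D=\operatorname{diag}(d)$ with $d\ge0$, and the bounds may be infinite. Besides allocation of several resources, $P$ covers the duals of quantile regression, Huber regression and linear support vector machines (Sect. 8.1).

For $m=1$, breakpoint searching solves $P$ in $O(n)$ operations [7,8]; Kiwiel [13] gives a common framework for these methods. For fixed $m$, linear time is attained by multidimensional search [4,15,16,20], with constants at least exponential in $m$. Interior point methods can be nearly linear in $n$ and polynomial in $m$ (see [6] for linear costs), but their work depends on the data and on the accuracy required. The exact methods of [10,12] depend on the encoding length of $B$, and that of [19] needs network constraints.

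Our aim is an exact method whose work is independent of the data, polynomial in $m$, and close to linear in $n$. An *operation* is an arithmetic operation, comparison or square root on real numbers, or the choice of a random index. The *cost* of a computation is its number of operations plus its number of calls to a linear programming (LP) solver. Logarithms are binary, and

$$\mu:=m+\lceil\log n\rceil+1 .$$

**Theorem 1.1** *There is a randomized algorithm that finds an optimal solution and a Lagrange multiplier of $P$, or correctly reports that $P$ is infeasible or unbounded. It calls the LP solver only on programs with $\mu^{O(1)}$ variables and constraints. Its expected cost is at most*

$$n\,\mu^{O\left(1+\sqrt{\log n/\log\mu}\right)}, \tag{1.2}$$

*and hence at most $n^{1+\varepsilon}\mu^{O(1/\varepsilon)}$ for every $\varepsilon\in(0,1]$.*

**Corollary 1.2** *Given an LP solver for real data whose number of operations is polynomial in the dimensions, $P$ is solvable in an expected $O(n^{1+\varepsilon}m^{O(1/\varepsilon)})$ operations for each fixed $\varepsilon\in(0,1]$. If $m=n^{o(1)}$, an expected $n^{1+o(1)}$ operations suffice.*

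A strongly polynomial LP algorithm is given in the recent preprint [21]. Theorem 1.1 does not depend on it.

The dual of $P$ has only $m$ variables, but its objective is a sum of $n$ terms, all of which may affect the solution. Hence Clarkson's sampling of constraints [9] does not apply directly. Approximate solutions alone do not suffice either: the terms may have $n$ widely different magnitudes, and an approximate solution classifies only the largest ones.

We address this in two steps. First, Gaussian elimination with pivots chosen by rank selects a block of variables that are about to be classified. Second, a search solves polynomially many (in $\mu$) subproblems of roughly the size of this block, and reduces the optimality gap to the magnitude of the terms outside it. The subproblems are solved recursively.

Section 2 collects duality relations and tools, and Sect. 3 shows how to estimate and halve the gap. The algorithm is stated in Sect. 4 and its search in Sect. 5. Theorem 1.1 is proved in Sect. 6. Section 7 handles the small problems at the bottom of the recursion. Applications and related work are discussed in Sect. 8.

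## 2 Basic properties of the problem

Let $X:=\{x:l\le x\le u\}$. For $t\in\mathbb R^m$, put

$$\sigma_i(t):=a_i-b_i^{\rm T}t,\qquad L(x,t):=f(x)+t^{\rm T}(Bx-r),\qquad q(t):=\inf_{x\in X}L(x,t).$$

We use standard quadratic programming duality. A feasible $P$ has a solution iff $q$ is finite somewhere. In that case $\max q$ is attained and equals the optimal value $f_*$. If $q$ is finite somewhere and bounded above, then $P$ is feasible.

Until Sect. 6 we assume that $P$ has a solution $x^*$, with multiplier $t_*$, and that a feasible point is known. The *primal and dual gaps* are $G(x):=f(x)-f_*$ and $H(t):=f_*-q(t)$. For $\xi\in[l_i,u_i]$ let

$$\Gamma_i(\xi,t):=\sup\left\{(\sigma_i(t)-d_i\xi)\eta-\tfrac12d_i\eta^2:\ l_i\le\xi+\eta\le u_i\right\}\in[0,\infty].$$

This is the excess of the $i$th term of $L(\cdot,t)$ at $\xi$ over its infimum. For feasible $x$,

$$G(x)+H(t)=f(x)-q(t)=\sum_i\Gamma_i(x_i,t). \tag{2.1}$$

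In particular, $\Gamma_i(x_i^*,t)\le H(t)$ for every solution $x^*$.

By scaling the variables, we assume that $d_i\in\{0,1\}$, and call variable $i$ *linear* or *quadratic* accordingly. For a quadratic variable, let $x_i(t)$ be the projection of $\sigma_i(t)$ on $[l_i,u_i]$. Then $\Gamma_i(\xi,t)\ge\frac12(\xi-x_i(t))^2$, so $x_i^*=x_i(t_*)$ and

$$(x_i(t)-x_i^*)^2\le2H(t),\qquad (x_i-x_i^*)^2\le2G(x). \tag{2.2}$$

We delete variables with $l_i=u_i$, and also arrange that

$$C:=\{t:\ t^{\rm T}(By-r)\ge0\ \ \forall y\in X\}=\{0\}. \tag{2.3}$$

For any feasible $x$, the cone $C$ is given by $b_i^{\rm T}t\ge0$ for $x_i<u_i$ and $b_i^{\rm T}t\le0$ for $x_i>l_i$. Thus $2m$ linear programs in $t$ find a nonzero $t\in C$ if one exists. All variables with $b_i^{\rm T}t\ne0$ are then constant on the feasible set. After we delete them, one equation is redundant and can be deleted too. At most $m$ repetitions give (2.3). We call the resulting problem *normalized*. Removing bounds preserves (2.3).

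We need two known tools.

**Fact 2.1** (Clarkson [9]; Adler and Shamir [2]) *Consider a linear program, or a program with objective $\frac12\alpha^2+\beta$ in which $\alpha,\beta\ge0$ are two of the variables. Suppose it has $p$ variables and $N$ linear inequalities. It can be solved, with multipliers, by an expected $O(p^2N\log N)$ operations and $O(p\log N)$ subproblems with $O(p^2)$ inequalities, ties being broken by least norm.*

The subproblems are covered by Theorem 7.1, whose proof is independent of Sects. 3–6. So for $p\le m+2$ and $N\le n\mu^{O(1)}$, the expected cost is $n\mu^{O(1)}$. We call any computation with this expected cost *cheap*. Normalization is cheap.

**Fact 2.2** (Ellipsoid method; see [17]) *Let the polytope $\Pi\subset\mathbb R^p$ contain the standard simplex and lie in a ball of radius $R\ge2$ about the origin. Let $\varphi$ be convex, with $\max_\Pi\varphi-\min_\Pi\varphi\le\Omega$, and let $0<\eta<1$. In $O(p^2\log(pR/\eta))$ steps, each using separation from $\Pi$ or a subgradient of $\varphi$, one finds points $t^j\in\Pi$ such that the maximum $\check\varphi$ of the linearizations of $\varphi$ at these points satisfies*

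$$\min_\Pi\check\varphi\ \ge\ \min_j\varphi(t^j)-\eta\Omega .$$

We shall also use the following form of Gaussian elimination. Say that $\tilde v$ is a *residual of order $\nu$* of $v\in\mathbb R^p$ if its first $\nu$ coordinates vanish and $v-\tilde v$ is a combination of certain reference vectors, with coefficients of $\ell_1$-norm at most $2^\nu-1$. Its *key* is $|\tilde v_{\nu+1}|$. Every vector is its own residual of order $0$.

**Lemma 2.3** *Let $v$ and $w$ have residuals of order $\nu<p$, the key of $v$ being at most that of $w$. If the pivot $w$ is added to the reference vectors, subtracting a multiple of $\tilde w$ from $\tilde v$ gives a residual of $v$ of order $\nu+1$.*

*Proof* The multiple has modulus at most $1$; take $0$ if both keys vanish. The new coefficients have norm at most $(2^\nu-1)+2^\nu$. □

A residual of order $p$ is zero. Thus after $p$ steps, $v$ is a combination of the pivots with coefficients of $\ell_1$-norm below $2^p$.

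## 3 Estimating and halving the gap

Fix a feasible $x$. For $\alpha,\beta\ge0$, let $\Pi(\alpha,\beta)$ be the set of all $t$ such that

$$\begin{aligned}\sigma_i(t)-d_ix_i&\le d_i\alpha+\beta/(u_i-x_i)&&\text{if }x_i<u_i,\\ d_ix_i-\sigma_i(t)&\le d_i\alpha+\beta/(x_i-l_i)&&\text{if }x_i>l_i,\end{aligned} \tag{3.1}$$

where $\beta/\infty=0$. By (2.3), this polyhedron is bounded. For optimal $x$, the set $\Pi(0,0)$ consists of the multipliers, even without (2.3). So finding a multiplier from a solution is cheap.

Put $\Pi_\gamma:=\Pi(\sqrt{2\gamma},\gamma)$ and

$$\lambda(x):=n\min\{\tfrac12\alpha^2+\beta:\ \alpha,\beta\ge0,\ t\in\Pi(\alpha,\beta)\}.$$

By Fact 2.1, computing $\lambda(x)$ is cheap. Call an inequality of (3.1) *hard* if $d_i=0$ and its bound is infinite. For $y\in X$, let $\ell_y(t):=f(x)-L(y,t)$. This is an affine minorant of $f(x)-q(t)$.

**Lemma 3.1** *For $\gamma>0$,*

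$$\{t:f(x)-q(t)\le\gamma\}\subset\Pi_\gamma\subset\{t:f(x)-q(t)\le2n\gamma\}. \tag{3.2}$$

*For each inequality of $\Pi_\gamma$ that is not hard, there is an explicit $y\in X$ such that $\ell_y(t)>\gamma$ whenever $t$ violates it. Moreover, $G(x)\le\lambda(x)\le2nG(x)$.*

*Proof* If $t\in\Pi(\alpha,\beta)$, the expression maximized in $\Gamma_i(x_i,t)$ is at most $d_i(\alpha|\eta|-\eta^2/2)+\beta\le\alpha^2/2+\beta$. With (2.1), this gives the second inclusion and $G(x)\le\lambda(x)$.

Suppose $t$ violates the first inequality in (3.1) for $\Pi_\gamma$; the second is symmetric. If it is hard, then $q(t)=-\infty$. Otherwise, let $y$ be $x$ with $x_i$ increased by $\eta$, where $\eta:=u_i-x_i$ if $d_i=0$, and $\eta:=\min\{u_i-x_i,\sqrt{2\gamma}\}$ if $d_i=1$. Then

$$\ell_y(t)=(\sigma_i(t)-d_ix_i)\eta-\tfrac12d_i\eta^2>\gamma .$$

This proves the first inclusion. Finally $t_*\in\Pi_{G(x)}$, also when $G(x)=0$, so $\lambda(x)\le2nG(x)$. □

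A *frame* of a nonempty $\Pi_\gamma$ is a set of affinely independent points of $\Pi_\gamma$ such that every point of $\Pi_\gamma$ is an affine combination of them, with coefficients of $\ell_1$-norm at most $2^{m+1}$.

Finding a frame is cheap. Apply Lemma 2.3 $m+1$ times to the vectors $(1,t)$, $t\in\Pi_\gamma$, always choosing a pivot of largest key and discarding pivots of key zero. Residuals are affine in $t$, so two linear programs find each pivot.

**Lemma 3.2** *A feasible $x'$ with $G(x')\le G(x)/2$ can be found by a cheap computation.*

*Proof* We may assume that $\lambda:=\lambda(x)>0$. Apply Fact 2.2 to $\varphi:=f(x)-q$ on $\Pi_\lambda$, in the affine coordinates of a frame, with $\Omega=2n\lambda$ and $\eta=1/(8n^2)$. The linearizations are functions $\ell_y$, where $y$ minimizes $L(\cdot,t^j)$ on $X$. Since $\varphi\ge G(x)$ and $\eta\Omega\le G(x)/2$, their maximum is at least $G(x)/2$ on $\Pi_\lambda$.

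Add the functions $\ell_y$ of Lemma 3.1, and minimize the maximum of all these functions subject to the hard inequalities. This linear program has $m+1$ variables and is feasible at $t_*$. Its value $\zeta$ is at least $G(x)/2$, because its objective exceeds $\lambda$ at feasible points outside $\Pi_\lambda$.

Its multipliers give convex weights $\theta_y$ and a recession direction $z$ of $X$, supported on linear variables, such that

$$\sum_y\theta_y\ell_y(t)+\sum_iz_i\sigma_i(t)=\zeta\qquad\forall t.$$

Put $x':=\sum_y\theta_yy+z\in X$. Comparing coefficients gives $Bx'=r$, and convexity gives $f(x')\le\sum_y\theta_yf(y)-a^{\rm T}z=f(x)-\zeta$. □

## 4 The bound removal algorithm

The algorithm removes bounds that no solution attains. A variable is *two-sided*, *one-sided* or *free* according to its current number of finite bounds.

For a two-sided variable, write $x_i=c_i+w_iy_i$ with $|y_i|\le1$, where $c_i$ is the midpoint and $w_i$ the half-width of its interval. Up to a term independent of $y_i$, it contributes $y_i\rho_i(t)+\frac12h_iy_i^2$ to $L$, where

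$$\rho_i(t):=w_i(d_ic_i-\sigma_i(t)),\qquad h_i:=d_iw_i^2 .$$

Let $v_i\in\mathbb R^{m+2}$ list the coefficients of $\rho_i$ and the number $h_i$.

Each one-sided variable is shifted and reflected so that its interval is $[0,\infty)$. If it is quadratic, it also carries a *level* $\nu\le m$ and a residual of $b_i$ of order $\nu$. The reference vectors are the columns of the free quadratic variables, and the initial level is $0$. A variable of level $m$ may later be *retired*. It then stays in the problem but no longer has a level.

For a free quadratic variable, $x_j(t)=\sigma_j(t)$. Hence (2.2) yields

$$|\sigma_i(t)-\sigma_i(t_*)|\le2^m\sqrt{2H(t)}\qquad\text{if $i$ has level $m$}. \tag{4.1}$$

The following procedure contributes to the block $A$.

**Procedure 4.1** (for a family of vectors in $\mathbb R^p$) Repeat the following $p$ times. If at most $k$ vectors remain, move their indices to $A$, discard all pivots and exit. Otherwise, move to $A$ the indices of $k$ vectors with the largest keys. Choose a pivot uniformly among these $k$ vectors, and apply Lemma 2.3 to each remaining vector.

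In recursive calls, $n$ and $m$ denote the current dimensions, whereas $\mu$ keeps its initial value. Let $c_0$ be a sufficiently large absolute constant.

**Algorithm 4.2** (for a solvable $P$ with a feasible point $x$)

STEP 0 (*Setup*). Normalize $P$. If $m=0$, minimize each term separately and stop. If $n\le\mu^{c_0}$, use Theorem 7.1 and stop. Otherwise set

$$M:=2^{m+6}n,\qquad K:=\mu^{\sqrt{\log n/\log\mu}},\qquad k:=\lfloor n/(9mK)\rfloor .$$

STEP 1 (*Block selection*). For each level $\nu<m$, put in a new block $A$ the $k$ variables of that level with the smallest keys, or all of them if there are fewer. Apply Procedure 4.1 to the vectors $v_i$ of the two-sided variables, obtaining pivots $J$. Apply it to the vectors $(b_i,a_i)$ of the variables of level $m$, obtaining pivots $J'$.

STEP 2 (*Block search*). Replace $x$ by the output of Procedure 5.2.

STEP 3 (*Gap reduction*). Apply Lemma 3.2 $\lceil\log(4nM^4)\rceil$ times to $x$.

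STEP 4 (*Termination test*). Set $\lambda:=\lambda(x)$. If $\lambda=0$, return $x$.

STEP 5 (*Bound removal*). Find a frame $t^0,t^1,\dots$ of $\Pi_{2\lambda}$, and set $\gamma:=4n\lambda$. Simultaneously remove each finite bound $\xi\in\{l_i,u_i\}$ with $\max_j\Gamma_i(\xi,t^j)>\gamma$. Retire each variable of level $m$ with $\sigma_i(t^0)<-2^m\sqrt{2\gamma}$.

STEP 6 (*Level update*). For $\nu=m-1,\dots,0$, if Step 5 freed some variables of level $\nu$, take as pivot one of them with the largest key. Use Lemma 2.3 to raise each remaining variable of level $\nu$ whose key is no larger. Give level $0$ to the new one-sided quadratic variables, and go to Step 1.

**Lemma 4.3** *Step 5 preserves the solution set, and $x_i^*=0$ for each retired variable. Hence any point returned is optimal.*

*Proof* By (3.2), $H(t^j)\le\gamma$. By (2.1), no solution attains a removed bound, so the old solutions remain optimal by convexity. If a new solution violated a removed bound, the segment joining it to $x^*$ would contain an old solution attaining a removed bound. For a retired variable, (4.1) gives $\sigma_i(t_*)<0$. □

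To measure progress, fix $t_*$ at the start of an iteration. Call the two-sided variables and the variables with a level *open*. Define their *thresholds*, used only in the analysis, by

$$e_i:=\begin{cases}\sup_t\{|\rho_i(t)|+h_i-MH(t)\}&\text{if $i$ is two-sided},\\ (x_i^*)^2&\text{if $i$ has level below $m$},\\ \sigma_i(t_*)^2&\text{if $i$ has level $m$}.\end{cases} \tag{4.2}$$

They lie in $[0,\infty]$, and $e_i\ge h_i$ in the first case.

**Lemma 4.4** *At Step 5, each open variable with $e_i>M^2\lambda$ loses a bound or is retired.*

*Proof* Suppose $i$ is two-sided, and put $N(t):=|\rho_i(t)|+h_i$. Some $t$ satisfies $N(t)>M(\lambda+H(t))$. Let $\theta:=\lambda/(\lambda+H(t))$ and $t':=t_*+\theta(t-t_*)$. Then $H(t')\le\lambda$, so $t',t_*\in\Pi_{2\lambda}$ by (3.2). Since $\rho_i$ is affine,

$$M\lambda<\theta N(t)\le N(t')+N(t_*)\le2^{m+2}\max_jN(t^j).$$

Thus $N(t^j)>4\gamma$ for some $j$. Comparison with the midpoint shows that one of the two bounds $\xi$ has $\Gamma_i(\xi,t^j)\ge|\rho_i(t^j)|+h_i/2>\gamma$.

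Now suppose $i$ is one-sided, and note that $M\sqrt\lambda\ge2^{m+1}\sqrt{2\gamma}$. If $x_i^*>M\sqrt\lambda$, then (2.2) gives $x_i(t^0)>\sqrt{2\gamma}$, so $\Gamma_i(0,t^0)>\gamma$. Otherwise $i$ has level $m$ and $\sigma_i(t_*)<-M\sqrt\lambda$. Then it is retired, by (4.1). □

Let $R_1$ and $R_2$ be the sets of one-sided and two-sided variables outside $A$. Let

$$e:=\max\{e_i:\ i\in J\cup J',\ \text{or $i\in R_1$ has level below $m$}\}, \tag{4.3}$$

with $\max\emptyset:=0$. Procedure 4.1 supplies vectors $\theta_i\in\mathbb R^J$ such that

$$\rho_i=\sum_{j\in J}\theta_{ij}\rho_j,\qquad\|\theta_i\|_1\le2^{m+2},\qquad h_i\le2^{m+2}e\qquad(i\in R_2). \tag{4.4}$$

Further,

$$x_i^*\le2^{m+1}\sqrt e\qquad\text{for all quadratic }i\in R_1. \tag{4.5}$$

For level $m$, this holds because $\sigma_i$ is a combination of the $\sigma_j$, $j\in J'$, with coefficients of norm below $2^{m+1}$. For the other variables it follows from (4.3) or Lemma 4.3.

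## 5 The block search

We now find a feasible point with gap at most $M^2e$, without knowing $e$ and however large the current gap may be. Put

$$\delta:=M^{-2},\qquad p(y):=\sum_{i\in R_2}y_i\theta_i\quad\text{for }y\in[-1,1]^{R_2}.$$

By (4.4), $\|p(y)\|_1\le M/16$. The search looks for a suitable value of $p(y)$ in $\mathbb R^J$, whose dimension is at most $m+2$.

**Lemma 5.1** *For $\bar p\in\mathbb R^J$, a cheap computation finds one of the following:*

(i) *a vector $g$ with $g^{\rm T}(\bar p-p(y))>\frac\delta4\|g\|_1$ for all $y\in[-1,1]^{R_2}$;*

(ii) *a vector $y\in[-1,1]^{R_2}$ with $\|p(y)-\bar p\|_\infty\le\delta/2$.*

*Proof* If $\|\bar p\|_\infty>M$, a signed coordinate vector gives (i). Otherwise apply Fact 2.2, with absolute accuracy $\delta/4$, to $\varphi(g):=\max_yg^{\rm T}(p(y)-\bar p)$ on $\|g\|_1\le1$. An evaluated point with $\varphi(g)<-\delta/4$ gives (i). If there is none, then $\min\check\varphi\ge-\delta/2$. By the minimax theorem, a convex combination of the maximizers $y$ encountered satisfies (ii), and a linear program of size $\mu^{O(1)}$ finds one. □

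Given $y$ and a working set $W\subset R_1$, let $O:=R_2\cup(R_1\setminus W)$. Put $\bar x_i:=c_i+w_iy_i$ on $R_2$ and $\bar x_i:=0$ on $R_1\setminus W$. The subproblem $P(y,W)$ is $P$ with the variables in $O$ confined to the segment

$$\{\bar x_O+\tau(x_O-\bar x_O):\ 0\le\tau\le1\},$$

where $x$ is the current feasible point. With $\tau$ as a single new variable, it has the form (1.1). It is feasible at $x$ and bounded below, so it is solvable.

Its free variables can be reduced cheaply to at most $2m$, keeping a known feasible point and the optimal value:

- For the set $\Phi$ of free quadratic variables, substitute $x_\Phi=a_\Phi+Uz$, where the columns of $U$ form an orthonormal basis of the row space of $B_\Phi$. Projection on this affine space preserves $B_\Phi x_\Phi$ and does not increase $f$. The cost of $z$ is $\frac12\|z\|^2$ plus a constant.
- Among the free linear variables, keep a maximal set with independent columns and freeze the others. This loses nothing, because any linear dependence among these columns has zero cost when $P$ is bounded.

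If $|W|\le2k$ and $k\ge3$, the reduced subproblem has at most

$$(3m+3)k+2k+2m+1\le9mk\le n/K \tag{5.1}$$

variables. We solve it by Algorithm 4.2, recover a solution $\hat x$ of $P(y,W)$, and compute a multiplier $\hat t$ of $P(y,W)$. Define

$$\hat\sigma:=\max\left(\{0\}\cup\{\sigma_i(\hat t):i\in W,\ d_i=1\}\right),$$

$$V:=\{i\in R_1:\sigma_i(\hat t)>d_i\hat\sigma\},\qquad g:=(\rho_j(\hat t))_{j\in J}. \tag{5.2}$$

Linear variables in $W$ satisfy $\sigma_i(\hat t)\le0$, so $V\cap W=\emptyset$.

**Procedure 5.2**

STEP P0: Form $W$ by $k$ independent uniform draws from $R_1$ ($W:=\emptyset$ if $R_1=\emptyset$).

STEP P1: Make $m+3$ runs of the central-cut ellipsoid method in $\mathbb R^J$, keeping $W$ between runs. Each run starts from the ball of radius $M$ about the origin. It ends when the volume falls below $(\delta/2)^{|J|}$, which takes $O(\mu^3)$ steps. At the center $\bar p$, apply Lemma 5.1.

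- In case (i), use the vector $g$ found there.
- In case (ii), solve $P(y,W)$, compute (5.2), and add $V$ to $W$. If $|W|>2k$, *abort* by going to Step P2. If $g=0$, end the run.

Retain the half $\{p:g^{\rm T}(p-\bar p)\le0\}$. If $J=\emptyset$, a run consists of one execution of case (ii).

STEP P2: Return the best of $x$ and the points $\hat x$ found.

The analysis uses a comparison point that is sparse on $R_1$ and leaves the pivots room to move.

**Lemma 5.3** *If $e<\infty$, there is a feasible $x^\circ$ with at most $m+2$ nonzero components in $R_1$ such that*

$$G(x^\circ)\le e+\frac{M^2e}{512},\qquad\sum_{i\in R_1}d_ix_i^\circ\le\frac{M\sqrt e}{16},\qquad|y_j^\circ|\le1-\delta\quad(j\in J).$$

*Proof* Add the constraints $|y_j|\le1-\delta$, $j\in J$, to $P$, and let $q^\circ\ge q$ be the new dual function. Multiplying a minimizing $y_j$ by $1-\delta$ raises its term in $L$ by at most $\delta|\rho_j(t)|$. The functions $q$ and $q^\circ$ are finite at the same points, and there (4.2) gives

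$$q^\circ(t)\le f_*-H(t)+\delta(m+2)(e+MH(t))\le f_*+e .$$

So the restricted problem has a feasible point $x'$ with $G(x')\le e$. By (2.2) and (4.5),

$$\sum_{i\in R_1}d_ix_i'\le n2^{m+2}\sqrt e=M\sqrt e/16 .$$

By Carathéodory's theorem, we can replace $x'_{R_1}$ by a nonnegative vector with at most $m+2$ nonzeros while preserving the sums of $b_ix_i'$, $a_ix_i'$ and $d_ix_i'$ over $R_1$. This raises $f$ by at most $\frac12(M\sqrt e/16)^2$. □

**Lemma 5.4** *If Procedure 5.2 does not abort, its output has gap at most $M^2e$.*

*Proof* Assume $e<\infty$. Fix $x^\circ$ from Lemma 5.3, let $S$ be its support in $R_1$, and put $p^\circ:=p(y^\circ)$. Whenever $V$ meets $S$, a new element of $S$ enters $W$. Hence there is a run in which $V\cap S=\emptyset$ throughout.

Consider a subproblem $P(y,W)$ of that run. Define $z$ by changing $x^\circ$ as follows:

- On $R_2$, use the values $y$.
- On $J$, use $y_j^\circ-\delta\operatorname{sign}g_j$.
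- On $R_1$, use $0$, except that if $\hat\sigma>0$, a quadratic variable of $W$ attaining $\hat\sigma$ gets the value $\hat\sigma$.

Then $z$ satisfies all constraints of $P(y,W)$, with $\tau=0$, except possibly $Bz=r$. Therefore $f(\hat x)\le L(z,\hat t)$. Also $L(x^\circ,\hat t)=f(x^\circ)$, and $\sigma_i(\hat t)\le d_i\hat\sigma$ on $S$. Subtracting term by term and using (4.4), we get

$$f(\hat x)-f(x^\circ)\le g^{\rm T}(p(y)-p^\circ)-\delta\|g\|_1+\tfrac12\sum_{i\in R_2\cup J}h_i+\Big(\hat\sigma\sum_{i\in R_1}d_ix_i^\circ-\tfrac12\hat\sigma^2\Big).$$

The last two summands are at most $Me/32$ and $M^2e/512$. Hence

$$G(\hat x)\le M^2e+g^{\rm T}(p(y)-p^\circ)-\delta\|g\|_1. \tag{5.3}$$

Suppose every $\hat x$ of the run has $G(\hat x)>M^2e$. In case (ii), relation (5.3) gives $g\ne0$ and $g^{\rm T}(\bar p-p^\circ)>\frac\delta2\|g\|_1$. This is impossible if $J=\emptyset$. Otherwise every cut, in either case, retains the cube $\|p-p^\circ\|_\infty\le\delta/4$. This cube lies in the initial ball and has volume $(\delta/2)^{|J|}$, which contradicts the final volume of the run. □

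## 6 Efficiency

If Step 0 does not stop, then $n>\mu^{c_0}$ and $K\le n^{1/\sqrt{c_0}}$. For large $c_0$, this gives $k\ge n^{3/4}$ and $k':=\lfloor k/(8m+12)\rfloor\ge1$.

Say that a variable *advances* when it loses bounds, rises a level, or is retired. Each variable advances at most $m+2$ times.

**Lemma 6.1** *Conditionally on the past, with probability at least $1/2$ an iteration of Algorithm 4.2 either terminates or advances at least $k'$ variables.*

*Proof* We first bound the probability of an abort. Procedure 5.2 solves at most $s=O(\mu^4)$ subproblems. The possible sets $V$ are determined by the signs of at most $n$ affine functions of $(\hat t,\hat\sigma)\in\mathbb R^{m+1}$, so there are at most $(n+1)^{m+1}$ of them. Each set $V$ that occurs misses the initial sample, and an abort requires one with $|V|>k/s$. Thus an abort has probability at most

$$(n+1)^{m+1}\exp\left(-\frac{k^2}{sn}\right)\le\frac14,$$

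because $k^2/n\ge\mu^{c_0/2}$ and $c_0$ is large.

Next, before Step 1, fix a set $T$ of $k'$ open variables with the largest thresholds, or all open variables if there are fewer. At most $2m+3$ pivots are drawn, each uniformly from $k$ candidates. So $J\cup J'$ meets $T$ with probability at most $(2m+3)k'/k\le1/4$.

Suppose that neither event occurs and that Step 4 does not terminate. If $e<\infty$, Lemmas 3.1 and 5.4 and Step 3 give $0<\lambda\le e/(2M^2)$. Thus $e>M^2\lambda>0$ in all cases. By Lemma 4.4, every open variable with $e_i\ge e$ loses a bound or is retired.

If the maximum in (4.3) is attained by a pivot, that pivot is open and lies outside $T$. Hence $|T|=k'$, and all members of $T$ advance.

Otherwise it is attained by a variable $i\notin A$ of level $\nu<m$, which becomes free. The block contains $k$ variables of level $\nu$ with keys at most that of $i$. Each of them is freed at Step 5 or raised at Step 6. □

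*Proof of Theorem 1.1* By Lemma 6.1, the expected number of iterations is $O(mn/k')=O(m^3K)$. Each iteration makes $O(\mu^4)$ recursive calls, of size at most $n/K$ by (5.1). Its remaining work is cheap.

Let $F(n)$ be the worst expected cost of Algorithm 4.2 on at most $n$ variables. For an absolute constant $c$, the cost of an instance with $n>\mu^{c_0}$ variables after normalization is at most

$$\mu^cK\,[F(n/K)+n].$$

Put $\omega:=\sqrt{\log n/\log\mu}$, so that $K=\mu^\omega$. Replacing $n$ by $n/K$ replaces $\omega$ by $\sqrt{\omega^2-\omega}\le\omega-\frac12$. Choose $c'\ge2c+4$ large enough to cover normalization and the case $n\le\mu^{c_0}$. Since $\mu\ge2$,

$$\mu^{c}\mu^{c'(\omega+1/2)}+\mu^{c+\omega}\le\tfrac12\mu^{c'(\omega+1)} .$$

Induction now gives $F(n)\le n\mu^{c'(\omega+1)}$, which is (1.2). The second bound of the theorem follows from $c'\omega\le\varepsilon\omega^2+c'^2/(4\varepsilon)$ and $\mu^{\omega^2}=n$.

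It remains to remove the assumptions made in Sect. 2. If $X$ is empty, $P$ is infeasible. Otherwise choose $\bar x\in X$ and minimize $\tau$ subject to

$$Bx+\tau(r-B\bar x)=r,\qquad x\in X,\qquad0\le\tau\le1 .$$

This is a solvable instance of (1.1) with the feasible point $(\bar x,1)$. So Algorithm 4.2 finds a feasible point of $P$ or shows that none exists. A feasible $P$ is bounded iff its hard inequalities have a solution $t$, which is cheap to test. If so, Algorithm 4.2 solves $P$, and a multiplier is found in $\Pi(0,0)$. □

## 7 Small problems

This section proves the auxiliary result used at Step 0 and with Fact 2.1.

**Theorem 7.1** *A solvable instance of (1.1) can be solved deterministically at cost $(m+n)^{O(1)}$, using linear programs with $O(m+n)$ variables and constraints.*

Fix $N\ge1$ real data values. Call a number *$\Delta$-simple* if it is the value at these data of a quotient of two integer polynomials, each of degree at most $\Delta$ and with coefficients of $\ell_1$-norm at most $2^\Delta$. The denominator must not vanish at the data.

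**Lemma 7.2** *Let $\vartheta_1,\dots,\vartheta_s$ be $\Delta$-simple, with $\log\vartheta_1\ge1$ and $\log\vartheta_{j+1}\ge2\log\vartheta_j$. Then $s=O(N^2\log(2N\Delta))$.*

*Proof* Put $E:=2(3N\Delta)^N$. If $s>(N+1)\lceil\log4E^2\rceil$, we can select terms $\phi_j=P_j/Q_j$, $j=0,\dots,N$, with $\log\phi_0\ge4E^2$ and $\log\phi_{j+1}\ge4E\log\phi_j$.

Consider the $U:=E^{N+1}$ polynomials

$$\prod_jP_j^{\alpha_j}Q_j^{E-\alpha_j},\qquad\alpha\in\{0,\dots,E-1\}^{N+1}.$$

They involve at most $(3NE\Delta)^N=U/2$ monomials, and their coefficients are bounded by $\Theta:=2^{(N+1)E\Delta}$. Siegel's lemma [5, Sect. 2.9] says that at most $U/2$ homogeneous equations in $U$ unknowns, with integer coefficients bounded by $\Theta$, have a nonzero integer solution bounded by $U\Theta$. Evaluating the resulting identity at the data gives

$$\sum_\alpha n_\alpha\phi^\alpha=0,\qquad|n_\alpha|\le U\Theta,$$

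with integers $n_\alpha$ not all zero.

Let $\phi^\alpha$ and $\phi^\beta$, $\alpha\ne\beta$, be the two largest monomials with nonzero coefficients. Their ratio is at most $U^2\Theta$, so

$$\Big|\sum_j(\alpha_j-\beta_j)\log\phi_j\Big|\le\log(U^2\Theta)\le E^2 .$$

For the largest $j$ with $\alpha_j\ne\beta_j$, the left side is at least $\frac12\log\phi_j\ge2E^2$, a contradiction. □

*Proof of Theorem 7.1* By scaling, shifting, splitting free variables, adding slacks and deleting redundant equations, assume that $X=\mathbb R^n_+$, $d_i\in\{0,1\}$ and $m\le n$. Let

$$\mathcal A:=\{z=(x,s):\ Bx=r,\ s=Dx-a+B^{\rm T}t\text{ for some }t\},$$

and put $Z:=\mathcal A\cap\mathbb R^{2n}_+$ and $\gamma(z):=x^{\rm T}s$. For $z,z'\in\mathcal A$,

$$x^{\rm T}s'+x'^{\rm T}s+(x-x')^{\rm T}D(x-x')=\gamma(z)+\gamma(z'). \tag{7.1}$$

The function $\gamma$ is convex on $\mathcal A$, and we seek one of its zeros in $Z$. Below, "simple" means $n^{O(1)}$-simple in the data $(B,r,a)$. Let $\Lambda=n^{O(1)}$ be the corresponding bound of Lemma 7.2.

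*Rounding.* Given $z\in Z$, consider the affine subspace of $\mathcal A$ on which the zero coordinates of $z$ vanish. If $\gamma$ is strictly convex there, move towards its minimizer until that point is reached or another coordinate vanishes. Otherwise $\gamma$ is affine along some line through $z$ in this subspace. Since $\gamma\ge0$ on $Z$, we can move along it, without increasing $\gamma$, until another coordinate vanishes.

After at most $2n+1$ moves, $z$ is the unique minimizer on such a subspace. Its coordinates are simple, by Cramer's rule applied to the stationarity equations. For the analysis, fix a rounded zero $z^*$ of $\gamma$.

*Descent.* Let $\lambda:=\gamma(z)>0$ and $\kappa:=2n+1$. Define

$$Y(z):=\{z'\in Z:\ x^{\rm T}s'+x'^{\rm T}s\le2\lambda,\ \ d_i|x_i'-x_i|\le\sqrt{2\lambda}\ \ \forall i\}.$$

By (7.1),

$$\{z'\in Z:\gamma(z')\le\lambda\}\subset Y(z)\subset\{z'\in Z:\gamma(z')\le\kappa\lambda\}. \tag{7.2}$$

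A linear program finds $z'\in Y(z)$ with $x^{\rm T}s'+x'^{\rm T}s\le\lambda$, since $z^*$ is such a point. For $\theta:=1/(2\kappa)$,

$$\gamma(z+\theta(z'-z))\le(1-\theta+\kappa\theta^2)\lambda=\left(1-\tfrac1{4\kappa}\right)\lambda .$$

*Upper estimates.* Compute $\xi_i:=\sup\{x_i':z'\in Y(z)\}$. If $\xi_i=0$, then $x_i$ vanishes on $Z$, because moving towards $z^*$ brings any point of $Z$ into $Y(z)$. If $\xi_i=\infty$, then $s_i$ vanishes on $Z$, by (7.1). These cases do not depend on $z$, by (7.2) and convexity, and we ignore such indices.

For the other indices, assign the *estimate* $\xi_i$ to the coordinate $x_i$ and $\kappa\lambda/\xi_i$ to $s_i$. By (7.1) and (7.2), the estimates bound $z^*$ from above. Suppose a later point has gap $\lambda'\le\lambda/\kappa$. Then (7.2) and contraction towards $z^*$ give

$$\frac{\lambda'}{\kappa\lambda}\,\xi_i\le\xi_i'\le\xi_i .$$

So no later estimate exceeds an earlier one by a factor above $\kappa$.

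*The iteration.* We generate rounded points $z^k\in Z$ with gaps $\lambda_k$, and stop as soon as a zero of $\gamma$ appears. The point $z^0$ comes from a linear program and rounding.

For $k\ge1$, put $\ell_k:=\log(\lambda_{k-1}/\lambda_k)$. The estimates of $x_i$ and $s_i$ have product $\kappa\lambda_k$. So one of them has decreased by a factor of at least $2^{\ell_k/2}$ since $z^{k-1}$; mark one such coordinate in each pair. Minimize $\tau\ge0$ over $z\in Z$, subject to each marked coordinate being at most $\tau$ times its estimate and each partner being at most its estimate. The solution has gap at most $\kappa^2\tau\lambda_k$.

Take the better of this solution and $z^k$ (just $z^0$ if $k=0$). Make $O(\kappa\log\kappa)$ descent steps and round, obtaining $z^{k+1}$ with $\ell_{k+1}\ge20\log\kappa$.

*Counting iterations.* For each coordinate $j$ that has an estimate and $z_j^*>0$, let $R_j^k\ge0$ be the logarithm of the ratio of its estimate at $z^k$ to $z_j^*$. Consider an iteration $k\ge1$ that does not stop. Since $z^*$ is admissible in the linear program, some marked $j$ has $z_j^*>0$ and $\tau\le2^{-R_j^k}$. Thus

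$$\ell_{k+1}\ge R_j^k-2\log\kappa,\qquad R_j^{k-1}\ge R_j^k+\ell_k/2 .$$

If $\ell_{k+1}<2\ell_k$, charge the iteration to $j$, with value $R_j^{k-1}\ge10$. In this case $R_j^k\le2.1\,\ell_k$, so for all $k''\ge k$,

$$R_j^{k''}\le R_j^k+\ell_k/20\le0.83\,R_j^{k-1}. \tag{7.3}$$

Hence each value charged to $j$ is at most $0.83$ times the preceding one.

Translate the linear program defining $\xi_i$ so that $z^k$ is the origin. Its right-hand sides are then nonnegative, and each is simple or equals $\sqrt{2\lambda_k}$. A basic dual solution gives $\xi_i=\alpha+\beta\sqrt{2\lambda_k}$ with simple $\alpha,\beta\ge0$. So $\xi_i^2$ is within a factor $2$ of the simple number $\alpha^2+2\beta^2\lambda_k$. It follows that $2R_j^k$ is within $1$ of the logarithm of a simple number.

Take every fifth value charged to $j$, in reverse order. By (7.3), the corresponding simple numbers satisfy the hypotheses of Lemma 7.2. So each coordinate is charged $O(\Lambda)$ times.

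In an uncharged iteration, $\ell_{k+1}\ge2\ell_k$. The ratios $\lambda_{k-1}/\lambda_k$ are simple, so at most $\Lambda$ such iterations occur consecutively. There are therefore $O(n\Lambda^2)$ iterations, each of polynomial cost. □

## 8 Relations with other methods

### 8.1 Regression and classification

Maximizing $q$ is the same as minimizing

$$r^{\rm T}t+\sum_i\psi_i(a_i-b_i^{\rm T}t),\qquad\psi_i(s):=\sup_{l_i\le\xi\le u_i}\{s\xi-\tfrac12d_i\xi^2\}.$$

The following terms arise in this way, and may be mixed freely.

| $(d_i,l_i,u_i)$ | $\psi_i$ |
|---|---|
| $(0,-1,1)$ | absolute value |
| $(0,\tau-1,\tau)$ | quantile loss |
| $(1,-c,c)$ | Huber loss |
| $(0,0,c)$ | hinge loss |
| $(1,0,\infty)$ | squared hinge loss |
| $(1,-\infty,\infty)$ | square, or ridge penalty |
| $(0,0,\infty)$ | linear inequality constraint |

Since the algorithm returns a multiplier, Theorem 1.1 and Corollary 1.2 apply to the exact fitting of such models with $n$ terms and $m$ parameters.

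### 8.2 Earlier ideas used here

For $m=1$, evaluating the constraint at a median breakpoint discards half of the breakpoints [13]. Our keys play the role of the breakpoints in that blocks are chosen by rank. The aggregation of free variables corresponds to the running sums used there.

Identifying inactive bounds from a duality gap resembles the revealed arcs of Végh [19] and safe screening [11]. Frames are a greedy form of Lenstra's rounding of polytopes [14]. Adding violators to a sample, with progress charged to a small support, is Clarkson's idea [9]. In Lemma 5.4 that support belongs to a nearly optimal point, since the solutions themselves may be dense.

In Sect. 7, the estimates approximate the max central path of [3]. Lemma 7.2 is a quantitative form of Abhyankar's inequality for valuations [1], and it is used much as Goemans' lemma is used in [18]. The algorithm of [21] also represents magnitudes of subdeterminants through a set of basic scales.

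### 8.3 Limitations

For fixed $m$, the $O(n)$ bounds of [4,13,16] are better than (1.2). Our gain is the polynomial dependence on $m$. We count operations on real numbers and make no claim about the lengths of intermediate numbers. The exponents of $\mu$ are large, and the algorithm has not been implemented.

The factor above $n$ in (1.2) comes from repeating each subproblem polynomially many times at every level of the recursion. Whether cost $n\,m^{O(1)}$ is attainable is not settled here.
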